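# Worst-Case Error of Power-Scheduled Kalman Filtering with Data Packet Drops: Matching Bounds and False Lock

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wireless sensor can save energy by using high power only for measurement components with a large normalized innovation. Wang, Chen, Sun and Cai derived the minimum mean squared error estimator for this scheduler by treating the predicted density as Gaussian. We determine the worst-case accuracy of their estimator when this approximation is not assumed. Consider stationary plants with $m$ outputs whose consecutive states have correlation at most $\rho<1$. The mean squared error is at most $1+4m/(1-\rho^2)$ times that of an estimator that ignores all data, and this order is attained. For every common threshold $\eta>0$, every low-power arrival probability $\beta<1$, all $m\ge m_0(\eta,\beta)$ and all $\rho\in[1/2,1)$, some controllable and observable plant gives a long-run ratio of at least $c(\eta,\beta)\,m/(1-\rho)$. For every such $\eta$ and $\beta$ there is also an observable plant with a constant state component on which the filter locks falsely: the reported variance of that component tends to zero, while its estimate almost surely stays away from the truth.

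## I. Introduction

Radio transmission uses much of the energy in a wireless sensor network. It is therefore natural to protect informative measurements with high power and let the others take their chances on a lossy link. The remote estimator must then decide what a missing packet means.

When losses are independent of the data, a missing packet means nothing, and the Kalman filter remains optimal. The stability of this filter was studied in [2], and critical conditions were obtained in [3], [4].

When the schedule depends on the innovation, a missing packet carries information and the conditional density is no longer Gaussian. The usual remedy is to replace it by a Gaussian with the same two moments. This was done for quantized innovations in [5] and for threshold schedulers in [6]–[9]. Wang, Chen, Sun and Cai [1] treated componentwise power scheduling with packet drops in this way. Under the approximation, they showed that their estimator has minimum mean squared error (MMSE) and bounded its expected covariance through a modified algebraic Riccati equation (MARE).

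Other work avoids the approximation. Han et al. [10] randomize the scheduler so that the Gaussian update is exact. Molin et al. [11] design a different estimator whose reported covariance bounds the true one. For regression with independent measurement noises, estimators based on scheduled data have convergence guarantees [12], [13]. None of these results says how much of the guarantee in [1] survives for the algorithm of [1] itself. Our contributions to that question are as follows.

1. We find the worst-case ratio between the true mean squared error and the error of using no data. Over stationary plants with $m$ outputs and one-step correlation at most $\rho\in[1/2,1)$, it has order $m/(1-\rho)$, for each fixed common threshold $\eta>0$ and $\beta<1$ and all sufficiently large $m$ (Theorems 1 and 2). The plants in the lower bound satisfy the structural assumptions and the sufficient condition of [1]. Hence neither the MMSE property nor the MARE bound holds up to a plant-independent factor, even in one sufficiently large fixed dimension.

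2. For the same $\eta$ and $\beta$, we construct an observable plant with a constant state component whose estimate almost surely fails to converge to it (Theorem 3). For particular thresholds and small $\beta$ we give an explicit three-state example.

In all our examples the plant is linear and Gaussian, and the filter knows its parameters exactly. The key step is a single-period experiment in which the estimate is *negatively correlated* with its target. Repeating that experiment makes zero error a repelling equilibrium. That noise expels a stochastic approximation from such an equilibrium is a classical idea [14], and we prove the version we need.

Section II gives the model. Section III recalls the algorithm and constructs the experiment. Section IV proves the theorems, and Section V concludes.

*Notations:* A prime denotes transposition, $|\cdot|$ the Euclidean norm, and $\phi$ the standard normal density. Matrix inequalities are in the semidefinite order. For $P\ge0$, put
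$$\|d\|_P^2=\inf\{t\ge0: dd'\le tP\}.$$
This equals $\min\{|z|^2:Bz=d\}$ whenever $P=BB'$. It is finite exactly when $d$ lies in the range of $P$, and $\|Ld\|_{LPL'}\le\|d\|_P$ for every matrix $L$.

## II. Problem Formulation and Preliminaries

The plant is
$$x_{k+1}=Ax_k+\omega_k,\qquad y_k=Cx_k+v_k,$$
with $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^m$. The vectors $x_0,\omega_k,v_k$ are independent centered Gaussians with covariances $P_0>0$, $Q\ge0$ and a diagonal $R>0$. A high-power packet always arrives. A low-power packet arrives with probability $\beta\in[0,1)$, and we write $q=1-\beta$.

**Assumption 1.** $(A,Q^{1/2})$ is controllable and $(C,A)$ is observable.

**Assumption 2.** For a given $\rho\in(0,1)$, the matrix $\Pi=P_0$ satisfies $\Pi=A\Pi A'+Q$ and $A\Pi A'\le\rho^2\Pi$.

Let $\mathcal P(m,\rho)$ be the class of plants with $m$ outputs and any state dimension that satisfy both assumptions. Assumption 2 says that the state is stationary and that linear functions of $x_k$ and $x_{k+1}$ have correlation at most $\rho$. Every stable stationary plant with $Q>0$ satisfies it for some $\rho$.

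**Remark 1.** The estimate $0$ has mean squared error $\operatorname{tr}\Pi$, so the true MMSE is at most $\operatorname{tr}\Pi$ under any scheduler. Every plant in $\mathcal P(m,\rho)$ has $Q>0$ and satisfies the sufficient condition of [1, Theorem 1], with zero gains and $\tilde P=2\Pi$. The MARE map is bounded above by $X\mapsto AXA'+Q$, so its fixed point satisfies $\bar P\le\Pi$. A lower bound relative to $\operatorname{tr}\Pi$ therefore also holds relative to the true MMSE and to $\operatorname{tr}\bar P$.

## III. Power Scheduling and Sequential Filtering Within One Period

A *slot* measures a linear form $b'X$ of a Gaussian vector $X$ and has a threshold $\eta$. Given the current estimate $\hat X$ and reported covariance $P$, put
$$\sigma^2=b'Pb,\qquad \epsilon=b'(X-\hat X)/\sigma,\qquad g=Pb/\sigma .$$
High power is used when $|\epsilon|>\eta$. Each slot has an independent channel draw, which is an erasure with probability $q$. The slot is *silent* if $|\epsilon|\le\eta$ and the draw is an erasure. Otherwise it is *delivered*. The update is
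$$
(\hat X,P)\leftarrow
\begin{cases}(\hat X+g\epsilon,\;P-gg')&\text{if delivered},\\ (\hat X,\;P-\nu gg')&\text{if silent},\end{cases}
\qquad \nu=\frac{2\eta\phi(\eta)}{\int_{-\eta}^{\eta}\phi}. \tag{1}
$$
A slot with threshold zero is always delivered. A slot with $\sigma=0$ is skipped, which happens only in auxiliary noiseless constructions.

**Algorithm 1** (the algorithm of [1]). Start from $\hat x_0=0$ and $P_0$. For $k\ge1$:

1. Give $X=(x_k,v_k)$ the estimate $(A\hat x_{k-1},0)$ and the covariance $\operatorname{diag}(AP_{k-1}A'+Q,R)$.
2. Apply (1) to the components of $y_k$ in order.
3. Keep the state blocks as $\hat x_k$ and $P_k$.

We use three elementary properties. A *pattern* is a list of which slots were silent.

**(P1)** For a fixed pattern, $P$ is deterministic. If the initial estimate is zero, $\hat X$ is linear in the delivered values. Once $b'X$ is delivered, $Pb=0$ in all later slots. Negating the initial error preserves the pattern and negates all later errors.

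**(P2)** The update commutes with linear changes of coordinates, and with deleting coordinates that are not measured again.

**(P3)** Let $\eta>0$ and $\kappa=\nu/(1-\nu)$. A silent slot changes $P$ as a delivered slot with additional noise variance $\sigma^2/\kappa$ would. When $P>0$, it adds $\kappa bb'/\sigma^2$ to $P^{-1}$. Integration by parts gives $0<\nu<1$ and
$$\kappa\eta^2=\frac{2\eta^3\phi(\eta)}{\int_{-\eta}^{\eta}t^2\phi(t)\,dt}\le3 .$$
This view of silence as a noisier measurement is exact for the randomized scheduler of [10].

**Lemma 1.** If $b'\xi=b'X$, the slot measuring $b'X$ increases $\|\xi-\hat X\|_P^2$ by at most $3$.

*Proof.* We may assume that the quantity is finite and that $\sigma>0$. Write $P=BB'$ and $\xi-\hat X=Bz$ with $|z|$ minimal. For the unit vector $e=B'b/\sigma$ we have $g=Be$ and $\epsilon=e'z$.

Delivery replaces $B$ by $B(I-ee')$ in both representations, so the quantity does not increase. Silence replaces $P$ by $B(I-\nu ee')B'$. The new value is then at most
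$$z'(I-\nu ee')^{-1}z=|z|^2+\kappa\epsilon^2\le|z|^2+3.\qquad\blacksquare$$

An *experiment* consists of a standard Gaussian vector $X$, a finite list of slots $Y_i=b_i'X$, and a target $w$, which is a linear form in $X$ with unit variance. The filter starts from $(0,I)$. Its output is the final estimate $\hat w$ and the reported variance $p\le1$ of $w$. The experiment is *regular* if $\operatorname{Cov}Y>0$.

The next lemma lets us design experiments using noiseless slots and zero thresholds, and remove both afterwards.

**Lemma 2.** For any experiment, the following facts hold.

1. Fix $\eta>0$, and replace each slot of threshold zero by $L$ consecutive copies of threshold $\eta$. The output is unchanged with probability tending to one as $L\to\infty$.
2. Add independent noise of variance $r$ to every slot. The new experiment is regular, and its output converges in $L^2$ to the original output as $r\to0$.

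*Proof.* 1) Use the same channel draws for the slots that are not replaced. Consider a slot of threshold zero with $\sigma>0$. For each preceding pattern, its innovation has the form $(b-\sum_j a_jb_j)'X$, where the sum runs over delivered slots. This form is nonzero, because $Pb_j=0$ and $Pb\ne0$. So the innovation is almost surely nonzero.

After $j$ silent copies, the estimate is unchanged and the covariance is $P-(1-(1-\nu)^j)gg'$. The next copy has gain vector $(1-\nu)^{j/2}g$ and normalized innovation $(1-\nu)^{-j/2}\epsilon$. For large $L$ some copy is therefore delivered. The result is exactly $(\hat X+g\epsilon,P-gg')$, and the remaining copies are skipped.

2) Write the noises as $\sqrt r\,v_i$ with $v_i$ standard. We show by induction over slots that, almost surely, the $X$-blocks satisfy
$$P^r=P+O(r),\qquad \hat X^r=\hat X+O(\sqrt r).$$

Suppose that the original slot has $\sigma>0$. For each pattern, $\epsilon$ is a linear form in $X$, so $|\epsilon|$ almost surely differs from any given positive threshold. The two decisions agree for small $r$, and the update is smooth.

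Suppose instead that $\sigma=0$. Then $P^rb=O(r)$, and $b'(X-\hat X)=0$ because Lemma 1 puts $X-\hat X$ in the range of $P$. The noisy innovation is $O(\sqrt r)$ and its reported variance is at least $r$. The slot thus changes the estimate by $O(\sqrt r)$ and the covariance by $O(r)$.

Finally, with $N$ slots, Lemma 1 gives $(w-\hat w^r)^2\le|X|^2+|v|^2+3N$. Dominated convergence applies. ∎

We first make the filter arbitrarily overconfident.

**Lemma 3.** For every $\eta>0$, $\beta\in[0,1)$ and $J>0$, there is a regular experiment with all thresholds equal to $\eta$ such that $\mathbb E(w-\hat w)^2>J\,\mathbb Ep$.

*Proof.* Let $X=(w,z_1,\dots,z_N)$. First use the $2N$ slots
$$z_1+w,\quad z_1,\quad\dots,\quad z_N+w,\quad z_N,$$
each with threshold $\eta$. Then measure $T_t=z_t+\delta w$ for $t=1,\dots,N$ with threshold zero, where $0<\delta\le1/2$.

Let $\mathcal S$ be the event that the first $2N$ slots are all silent. Outside $\mathcal S$, one of them is delivered, and $w$ is a linear combination of that slot and the corresponding $T_t$. Hence $p=0$ outside $\mathcal S$.

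Along the silent pattern the estimates stay at zero. The slot $z_t+w$ has reported variance $\sigma_t^2\in[1,2]$. The following slot has reported variance
$$\tilde\sigma_t^2=1-\nu/\sigma_t^2\le1-\nu/2.$$
Let $\mathcal B$ be the event that the first $2N$ draws are erasures and $|z_t|\le\eta\tilde\sigma_t$ for all $t$. It has positive probability and is independent of $w$. With $\delta_0=\eta(1-\sqrt{1-\nu/2})$, the triangle inequality gives
$$\mathcal B\cap\{|w|\le\delta_0\}\subset\mathcal S\subset\mathcal B. \tag{2}$$
Thus silence does not distinguish between values of $w$ in $[-\delta_0,\delta_0]$.

The filter nevertheless counts each silence as information. By (P3), the quadratic form of $P^{-1}$ after the silent slots is
$$w^2+\sum_tz_t^2+\kappa\sum_t\left[\frac{(z_t+w)^2}{\sigma_t^2}+\frac{z_t^2}{\tilde\sigma_t^2}\right].$$
The last $N$ slots condition this Gaussian on $T$. Substitute $z_t=T_t-\delta w$ and complete the square in $w$. On $\mathcal S$ this gives
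$$1/p\ge N\kappa/8,\qquad \hat w=\sum_tk_tT_t,$$
where the deterministic coefficients $k_t$ stay bounded as $\delta\to0$. Choose $\delta$ so that $|\delta\sum_tk_t|\le1/2$.

On $\mathcal S$ the error is $(1-\delta\sum_tk_t)w-\sum_tk_tz_t$. On the left-hand event of (2), the cross term in its square has mean zero. Therefore
$$\mathbb E(w-\hat w)^2\ge\tfrac14\Pr(\mathcal B)\,\mathbb E[w^2\mathbf 1_{|w|\le\delta_0}],\qquad \mathbb Ep\le\frac{8\Pr(\mathcal B)}{N\kappa}.$$
The required strict inequality holds for large $N$. It survives Lemma 2(1) by Fatou's lemma and the bound $p\le1$, and it then survives Lemma 2(2). ∎

An overconfident estimate acts as a noise source of which the filter is unaware. Two more slots use that noise to reverse the sign of another estimate.

**Proposition 1.** For every $\eta>0$, $\beta\in[0,1)$ and $\alpha>0$, there is a regular experiment with all thresholds equal to $\eta$ such that $\mathbb E[w\hat w]<-\alpha$.

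*Proof.* Take the experiment of Lemma 3 with $J=j$. Rescale its target so that the error has second moment one. The error has mean zero by (P1), and the expected reported variance is below $1/j$.

Run $N_j$ independent copies in succession, and let $W$ be the sum of their rescaled targets divided by $\sqrt{N_j}$. The reported covariance stays block diagonal, so the copies do not interact. Let $e_j=W-\hat W$, and let $s_j$ be the reported variance of $W$. Then $\mathbb Ee_j^2=1$ and $\mathbb Es_j<1/j$. By the central limit theorem we can choose $N_j$ so that
$$(e_j,s_j)\Rightarrow(G,0),\qquad G\sim\mathcal N(0,1).$$

Fix $H\ge1$. Introduce new independent standard Gaussians $w$ and $v$, take $w$ as the target, and append the slots
$$w+W,\qquad w+v+HW .$$
The experiment remains regular. The estimate $\hat w$ is a function of $(w,v,e_j,s_j)$ and the last two channel draws.

Both new slots have $\sigma\ge1$, and the $w$-component of $g$ has modulus at most one. Delivery of the first changes the prediction of the second by
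$$\frac{1+Hs_j}{1+s_j}(w+e_j),$$
whose modulus is at most $H|w+e_j|$. It follows that $|\hat w|\le(2H+2)(|w|+|v|+|e_j|)$. So $w\hat w$ is bounded in $L^2$, uniformly in $j$.

Now set $(e_j,s_j)=(G,0)$, and let $\mathcal D_1,\mathcal D_2$ be the events that the two slots are delivered. With $\lambda=(1-\nu)/(2-\nu)$, formula (1) gives
$$\hat w=(w+G)\mathbf 1_{\mathcal D_1}+\lambda(w+v+HG)\mathbf 1_{\mathcal D_1^c\cap\mathcal D_2}. \tag{3}$$
Threshold ties have probability zero, so the function defining $\hat w$ is almost surely continuous at this limit. Hence $\mathbb E[w\hat w]$ converges to the value $\Gamma(H)$ computed from (3).

As $H\to\infty$, the indicator of $\mathcal D_1^c\cap\mathcal D_2$ tends almost surely to that of $\mathcal D_1^c$. By dominated convergence,
$$\frac{\Gamma(H)}H\to\lambda q\,\mathbb E[wG\,\mathbf 1_{|w+G|\le\eta}]
=\frac{\lambda q}4\,\mathbb E\big[((w+G)^2-2)\mathbf 1_{|w+G|\le\eta}\big]<0 .$$
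The equality uses the independence of $w+G$ and $w-G$. The inequality holds because symmetric truncation strictly reduces the second moment. Choose $H$ with $\Gamma(H)<-\alpha$, and then take $j$ large. ∎

## IV. Statistical Properties and Upper and Lower Error Bounds

Fix a regular experiment with $\mathbb E[w\hat w]<-\alpha<0$. Its thresholds need not be equal. Let $m_0$ be its number of slots, and put $\Sigma=\operatorname{Cov}Y$ and $h=\mathbb E[wY]$. Constants in the next two lemmas depend only on this experiment, $\beta$ and $\alpha$.

A *block* for a scalar $\theta$ processes the vector $h\theta+Y$, using a fresh copy of $Y$. Suppose that $\theta$ enters the block with error $u=\theta-\hat\theta$ and reported variance $p$. The measured vector then has initial error $Y+hu$ and reported covariance $\Sigma+phh'$. Together with the channel draws, these determine the pattern.

The reported cross-covariance between $\theta$ and the measured vector starts at $ph'$. Under (1), the total increment of $\hat\theta$ is linear in this initial row. Let $S=S(Y+hu,p)$ be the increment obtained when the row starts at $h'$ instead. The new error is
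$$u^+=u-pS,\qquad\text{and}\qquad S(Y,0)=\hat w. \tag{4}$$
Write $p^+$ for the new reported variance.

**Lemma 4.** There are $u_0,p_*,c_0\in(0,1]$ and $K_0$ such that the following facts hold.

1. If $p\le1$, then $|S|\le K_0(|Y|+|u|)$.
2. If $|u|\le u_0$ and $p\le p_*$, then $-u\,\mathbb ES\ge\alpha u^2$ and $\operatorname{Var}S\ge c_0$.
3. If $0<p\le1$, then $c_0\le1/p^+-1/p\le1$ for every pattern.

*Proof.* 1) For each of the finitely many patterns, $S$ and the normalized innovations are linear in $Y+hu$. Their coefficients are continuous in $p\in[0,1]$ because $\Sigma>0$.

2) Let $Z=h'\Sigma^{-1}Y=\mathbb E[w\mid Y]$. The Gaussian shift formula gives
$$\mathbb E[S(Y+hu,p)^i]=\mathbb E\big[S(Y,p)^i\,e^{uZ-u^2\mathbb EZ^2/2}\big],\qquad i=1,2 .$$
At each fixed $p$, threshold ties have probability zero, so $S(Y,\cdot)$ is almost surely continuous there. By dominated convergence, these two moments and their $u$-derivatives are continuous in $(u,p)$.

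By (P1), $\mathbb ES=0$ when $u=0$. At $(u,p)=(0,0)$,
$$\partial_u\mathbb ES=\mathbb E[\hat wZ]=\mathbb E[\hat ww]<-\alpha,\qquad \operatorname{Var}S=\mathbb E\hat w^2>0 .$$
The claim follows by continuity.

3) By (P3), $1/p^+-1/p=h'(\Sigma+D)^{-1}h$, where $D\ge0$ is diagonal and uniformly bounded. Also $h'\Sigma^{-1}h=\mathbb EZ^2\le1$, and $h\ne0$ because $\mathbb E[\hat wZ]\ne0$. ∎

Fact 2 says that a block pushes small errors outward. To measure this, fix a smooth even function $f$ that is nondecreasing on $[0,\infty)$, satisfies $f(z)\le z^2$, equals $z^2$ for $|z|\le u_0/2$, and is constant for $|z|\ge u_0$.

**Lemma 5.** There are $c_1,K_1>0$ and $\tau_0\in(0,1]$ such that, for $0<\tau\le\tau_0$ and every real $z$,
$$\mathbb Ef(z^+)\ge(1-K_1\tau^2)f(z)+c_1\tau^2 \tag{5}$$
in each of the following cases.

1. $z=u/\ell$, $z^+=au^+/\ell$ and $\tau=p/\ell$, where $a,\ell\in(0,1]$ and $1/a-1\le\alpha p$.
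2. $z^+=z+\omega$, where $\omega\sim\mathcal N(0,\tau^2)$.

*Proof.* Let $\Delta=z^+-z$, and take $\tau_0\le\min(p_*,1/\alpha)$. Below, $K$ is a constant that may change between occurrences.

In case 1 we have $a\ge1/2$, $p\le\tau$ and $\Delta=-(1-a)z-a\tau S$. Lemma 4 gives
$$\mathbb E|\Delta|^i\le K\tau^i(1+|z|)^i,\qquad i=2,3.$$
For $|z|\le u_0$ it also gives
$$z\,\mathbb E\Delta\ge(a\alpha p-(1-a))z^2\ge0,\qquad \mathbb E\Delta^2\ge c_0\tau^2/4 .$$
In case 2 the same moment bounds hold and $\mathbb E\Delta=0$. In both cases, therefore, $f'(z)\mathbb E\Delta\ge0$ for all $z$. There are three ranges.

- If $|z|\le u_0/2$, Taylor's formula gives $\mathbb Ef(z^+)\ge f(z)+c_0\tau^2/4-K\tau^3$. This proves (5) with $c_1=c_0/8$ once $\tau_0$ is small.
- If $u_0/2<|z|\le2u_0$, Taylor's formula gives $\mathbb Ef(z^+)\ge f(z)-K\tau^2$.
- If $|z|>2u_0$, then $f(z^+)=f(z)$ unless $|\Delta|>|z|/2$. By Chebyshev's inequality this has probability at most $K\tau^2$. Again $\mathbb Ef(z^+)\ge f(z)-K\tau^2$.

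In the last two ranges $f(z)\ge u_0^2/4$, so (5) holds with $K_1=4(K+c_1)/u_0^2$. ∎

We can now prove the main results, starting with the guarantee that does hold without the Gaussian approximation.

**Theorem 1 (Upper bound).** For every plant in $\mathcal P(m,\rho)$, all thresholds, every $\beta$ and every $k$,
$$\frac{\mathbb E|x_k-\hat x_k|^2}{\operatorname{tr}\Pi}\le\mathbb E\left[\frac{|x_k-\hat x_k|^2}{\operatorname{tr}P_k}\right]\le1+\frac{4m}{1-\rho^2}.$$

*Proof.* Induction gives $P_k\le\Pi$, and hence the first inequality.

Let $\bar x_k=\mathbb E[x_k\mid y_1,\dots,y_k]$ be the full-data Kalman estimate, with covariance $P_k^{\rm K}$. By (P3) and monotonicity of the Riccati update, $P_k^{\rm K}\le P_k$. Put $d_k=\bar x_k-\hat x_k$ and $V_k=\|d_k\|^2_{P_k}$.

Assumption 2 gives $Q\ge(\rho^{-2}-1)A\Pi A'$. Thus $AP_{k-1}A'+Q\ge\rho^{-2}AP_{k-1}A'$, and
$$\|Ad_{k-1}\|^2_{AP_{k-1}A'+Q}\le\rho^2V_{k-1}.$$

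Let $(\hat X,P)$ be the pair in step 1 of Algorithm 1, and let $\xi=\mathbb E[X\mid y_1,\dots,y_k]$. Then
$$\xi-\hat X=(Ad_{k-1},0)+\zeta,$$
where $\zeta$ is linear in the full-data innovation. The vector $\zeta$ is centered and independent of the earlier measurements and channel draws. Its covariance has rank at most $m$ and is bounded by $\operatorname{diag}(AP^{\rm K}_{k-1}A'+Q,R)\le P$. Consequently
$$\mathbb E\|\xi-\hat X\|_P^2\le\rho^2\mathbb EV_{k-1}+m.$$

The vector $\xi$ agrees with all $m$ measurements, so Lemma 1 applies in every slot. Deleting the noise coordinates cannot increase the norm. Hence $\mathbb EV_k\le\rho^2\mathbb EV_{k-1}+4m$. Since $V_0=0$, we get $\mathbb EV_k\le4m/(1-\rho^2)$.

Finally, $x_k-\bar x_k$ is independent of the measurements and channel draws up to time $k$. Given these, the mean squared error is
$$\operatorname{tr}P_k^{\rm K}+|d_k|^2\le(1+V_k)\operatorname{tr}P_k.\qquad\blacksquare$$

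**Theorem 2 (Matching lower bound).** Let all thresholds equal $\eta>0$, and let $\beta\in[0,1)$. There are $m_0$ and $c>0$, depending only on $\eta$ and $\beta$, with the following property. For every $m\ge m_0$ and $\rho\in[1/2,1)$, some plant in $\mathcal P(m,\rho)$ with $n\le m+1$ satisfies
$$\liminf_{k\to\infty}\frac{\mathbb E|x_k-\hat x_k|^2}{\operatorname{tr}\Pi}\ge\frac{c\,m}{1-\rho}.$$

*Proof.* *The plant.* Use the experiment of Proposition 1 with $\alpha=20$, and put
$$M=\lfloor m/m_0\rfloor,\qquad a=\rho^{1/M},\qquad s=\frac{1-\rho}M,\qquad Q_1=(1-\rho^2)s,\qquad \mu^2=\frac{s}{Mm_0}.$$
Write $\Sigma=rI+BB'$ with $r>0$ and $B$ invertible. The state is $(\theta,\xi^1,\dots,\xi^M)$ with $\xi^j\in\mathbb R^{m_0}$, and
$$A=\operatorname{diag}(\rho,0),\quad Q=\operatorname{diag}(Q_1,\mu^2I),\quad \Pi=\operatorname{diag}(s,\mu^2I),\quad R=rI.$$
The outputs are the $M$ groups
$$y_k^j=a^{j-1}h\theta_k+\mu^{-1}B\xi_k^j+v_k^j,\qquad j=1,\dots,M. \tag{6}$$
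Any remaining outputs are pure noise and do not affect the filter.

Assumption 2 holds, $Q>0$, and $\operatorname{tr}\Pi=2s$. The matrix $C$ is injective on each eigenspace of $A$, so the plant is observable. By (P2), group $j$ is a block for the scalar $a^{j-1}\theta_k$.

*The reported variance.* Let $\tilde p\le s$ be the current reported variance of $\theta_k$. By Lemma 4(3), each group increases $1/\tilde p$ by at most one. If a period begins with $\tilde p\ge s/2$, then throughout that period
$$\tilde p\ge\frac1{2/s+M}=\frac s{3-\rho}\ge\frac{2s}5. \tag{7}$$
The next period begins with
$$\tilde p\ge s\left(1-\frac{\rho^2(2-\rho)}{3-\rho}\right)\ge \frac s2.$$
The first period begins with $\tilde p=s$, so (7) holds at all times and for every pattern.

The variance entering block $j$ is $p=a^{2(j-1)}\tilde p\in[s/10,s]$. By Bernoulli's inequality,
$$1/a-1\le(1/\rho-1)/M\le2s\le20p .$$

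*The true error.* Let $\psi_k=\mathbb Ef(\rho(\theta_k-\hat\theta_k))$. Suppose first that
$$s\le s_0:=\min(\tau_0^2,1/(2K_1)).$$
Prediction adds independent noise of variance $Q_1\le s$ to $\rho(\theta_{k-1}-\hat\theta_{k-1})$. Each block, followed by multiplication by $a$, produces the error entering the next block. After $M$ such steps the result is $\rho(\theta_k-\hat\theta_k)$.

Apply Lemma 5 conditionally on the past, once in case 2 and $M$ times in case 1 with $\ell=1$. This gives
$$\psi_k\ge(1-K_1Ms^2)\big[(1-K_1Q_1)\psi_{k-1}+c_1Q_1\big]. \tag{8}$$
Since $Ms^2\le Q_1$,
$$\psi_k\ge(1-2K_1Q_1)\psi_{k-1}+c_1Q_1/2.$$
Using $f(z)\le z^2$, we obtain
$$\liminf_k\mathbb E(\theta_k-\hat\theta_k)^2\ge\liminf_k\psi_k\ge\frac{c_1}{4K_1}.$$
The ratio in the theorem is therefore at least $c_1/(8K_1s)$.

If $s>s_0$, apply (7) to the pattern in which everything is delivered. Even the full-data Kalman filter has error at least $2s/5$, so the ratio is at least $1/5\ge s_0/(5s)$.

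In both cases the ratio is at least a constant times $1/s$, and $1/s\ge m/(2m_0(1-\rho))$. ∎

**Remark 2.** The use of the trace is inessential. The lower bound concerns the single coordinate $\theta$, and the proof of Theorem 1 gives the same upper bound for every linear function of the state.

When $\theta$ is constant, the failure occurs on almost every sample path.

**Theorem 3 (False lock).** Let all thresholds equal $\eta>0$, and let $\beta\in[0,1)$. There is an observable plant with a constant state component $\theta\sim\mathcal N(0,1)$ whose reported variance $p_k$ and estimate $\hat\theta_k$ satisfy
$$p_k\le\frac1{1+c_0k},\qquad \liminf_{k\to\infty}|\hat\theta_k-\theta|>0\quad\text{almost surely},$$
for some $c_0>0$. As $\theta$ has no process noise, this plant does not satisfy the controllability part of Assumption 1.

*Proof.* Use the outputs (6) with $M=1$ and $\mu=1$. Take $A=\operatorname{diag}(1,0)$, $Q=\operatorname{diag}(0,I)$ and $P_0=I$. Each period is one block, so Lemma 4(3) gives
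$$\frac1{1+k}\le p_k\le\frac1{1+c_0k}.$$
Let $u_k=\theta-\hat\theta_k$. Let $\mathcal F_k$ be generated by the states, measurements and channel draws through period $k$.

Fix a large $t$. Put $\ell=t^{-1/2}$ and $\psi_k=\mathbb E[f(u_k/\ell)\mid\mathcal F_t]$. For $k\ge t$ we have $p_k/\ell\le\tau_0$, and Lemma 5 with $a=1$ gives
$$\psi_{k+1}\ge\left(1-\frac{K_1t}{c_0^2k^2}\right)\psi_k+\frac{c_1t}{(k+1)^2}.$$
For large $t$, each factor in parentheses is at least $1/2$. Also $\sum_{k\ge t}t/k^2\le2$ and $\sum_{k\ge t}t/(k+1)^2\ge1/2$. Hence
$$\liminf_k\psi_k\ge c_2:=\tfrac12c_1e^{-4K_1/c_0^2}.$$
Since $f$ is bounded, the reverse Fatou lemma gives
$$\Pr(u_k\not\to0\mid\mathcal F_t)\ge c_2/\sup f$$
for all large $t$. By Lévy's zero–one law, $u_k\not\to0$ almost surely.

Now apply Lemma 5 with $\ell=1$. For a suitable constant $K$, the sequence $f(u_k)+K\sum_{1\le j<k}j^{-2}$ is a bounded submartingale from some fixed time on. So $f(u_k)$ converges almost surely. Its limit is positive, since $f(u_k)\to0$ would force $u_k\to0$. As $u_k^2\ge f(u_k)$, the result follows. ∎

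**Remark 3.** For $\beta>0$, the received data do determine $\theta$. Choose a component with $h_i\ne0$. Weight its value by $1$ when sent at high power, by $1/\beta$ when delivered at low power, and by $0$ when lost. By the martingale law of large numbers, the running average converges to $h_i\theta$.

**Remark 4.** The proofs of Theorems 2 and 3 use only that $0<\nu<1$, with $\kappa\eta^2$ in place of $3$ in Lemma 1. Replacing the coefficient in (1) by another constant in $(0,1)$ does not remove the failure.

The experiment of Proposition 1 is large because it must work for every $\eta$ and $\beta$. For particular parameters, three states suffice.

*Example:* Start with $\beta=0$, $X=(z_1,z_2)$ and $w=(z_1-z_2)/\sqrt2$. Measure $z_1$ in $400$ slots with threshold $4$, for which $\nu\approx0.0010707$. Put $d=(1-\nu)^{200}\in(0.80,0.81)$, and then measure $z_1+dz_2$ with threshold zero.

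The first $400$ slots are all silent on the event $\mathcal S=\{|z_1|\le t_*\}$, where $t_*=4(1-\nu)^{399/2}>3.2$. On $\mathcal S$ they leave $P=\operatorname{diag}(d^2,1)$, so
$$\hat w=-\frac{1-d}{2\sqrt2\,d}(z_1+dz_2).$$
Outside $\mathcal S$, both coordinates are recovered and $\hat w=w$. Normal tail values give $T:=\mathbb E[z_1^2\mathbf 1_{\mathcal S^c}]<0.0167$ and $\Pr(\mathcal S^c)<0.0014$. Thus
$$\mathbb E[w\hat w]\le\frac{T+\Pr(\mathcal S^c)}2-\frac{1-d}{4d}(1-T-d)<0.00905-0.01016<-10^{-3}.$$
By Lemma 2(2), the bound $-10^{-3}$ persists for a small noise variance $r>0$. It then persists for small $\beta>0$, because the expectation is a polynomial in $\beta$.

The proof of Theorem 3 therefore applies to the three-state plant
$$y_k^i=\frac{\theta}{\sqrt2}+z_{1,k}+v_k^i\quad(i\le400),\qquad y_k^{401}=\frac{(1-d)\theta}{\sqrt2}+z_{1,k}+dz_{2,k}+v_k^{401},$$
where $z_{1,k}$ and $z_{2,k}$ are independent standard white noises and $R=rI$. The filter counts the silence of $400$ nearly identical sensors as $400$ pieces of information. As a result, it gives the last sensor a gain of the wrong sign.

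## V. Concluding Remarks

For a fixed common threshold $\eta>0$ and $\beta<1$, the worst-case error of the power-scheduled filter over $\mathcal P(m,\rho)$ is of order $m/(1-\rho)$ times the error of using no data, provided $m\ge m_0$ and $\rho\ge1/2$. The worst-case expected ratio of squared error to reported variance has the same order. These results do not contradict the statements of [1] made under the Gaussian hypothesis, or its theorem on convergence of the MARE. They show that the hypothesis cannot be dropped from the error guarantees at the cost of a constant factor.

Our constructions use strongly correlated outputs, and we have not estimated $m_0$ or $c$. It remains open how few outputs permit false lock, and whether the ratio of the true error to the MARE bound can grow faster than $m/(1-\rho)$.
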